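# A bias-corrected estimator for polynomial systems with bounded signals and white input and output noise of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bias-corrected least squares gives a consistent estimate of a polynomial output-error system when the input is measured exactly and the noise moments are known. We remove both requirements. The input and the output may be corrupted by independent, zero-mean, i.i.d. noises of unknown distribution, for which only a bound on one moment is given. The noise-free signals must be bounded and have a limiting empirical distribution, under which the regressor gives no mass to any algebraic hypersurface. Under these conditions, we construct a strongly consistent estimate of every polynomial system that depends on its input, whatever its order and degree. The error is $O_p(N^{-1/2})$ whenever the time averages of the noise-free signals converge at that rate. The input may be white, and no repeated experiments or external instruments are used. The computation consists of one pass through the data and polynomially many convex least-squares problems.

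*Key words:* Bias-corrected estimate, nonlinear system identification, errors-in-variables models, unknown noise distribution.

## 1 Introduction

Measurement noise in the regressors makes the least-squares (LS) estimate inconsistent. For polynomial *nonlinear output-error* (NOE) systems, Piga and Tóth [12] showed how to remove the bias without solving the nonconvex prediction-error problem. Their consistency theorem (Properties 2 and 3 in [12]) requires an exact input and known noise moments. They propose a grid search for an unknown Gaussian variance, without proving its consistency, and observe that other distributions lead to demanding nonlinear equations.

When the input is also noisy, one obtains an *errors-in-variables* (EIV) problem. Existing corrections treat Gaussian or finitely parameterized noise [19,18,6], polynomials of degree at most three [8], or Hammerstein structures [7]. Other methods need instruments, repeated measurements or fast sampling [5,10]. Without such information, characteristic functions provide estimates of linear regressions [1,11].

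The closest nonlinear results concern static models. Schennach and Hu [14] identify regressions with one mismeasured regressor, assuming nonvanishing characteristic functions, and estimate them by sieve maximum likelihood. Gassiat, Le Corff and Lehéricy [4] identify light-tailed signals in unknown noise under a dependence condition, which holds for regression functions that are one-to-one on part of the support. Their estimator minimizes a nonconvex contrast over a class of analytic functions. For the radius of a sphere, this approach gives an almost parametric rate [3].

This paper treats polynomial dynamic systems in which both signals are measured in independent white noises of unknown distribution. For bounded, sufficiently exciting signals (conditions C1–C3 below), we prove strong consistency, with the rate $N^{-1/2}$ when the noise-free time averages have that rate. The system need not be invertible or contracting, and only convex problems are solved. To our knowledge, no earlier estimator has these guarantees in this setting.

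Several ingredients are borrowed. Identity (3) is a standard unbiased-correction formula (see [16]). Recovering a noise law from a logarithmic derivative follows the approach that originates with Kotlarski [9]. The use of zeros of entire transforms to separate signal from noise comes from [4]. The sufficiency of finitely many generic tests is a principle found in [15,20]. The new elements are the linear equations for the two noise laws and the proofs that they determine the system.

Section 2 states the problem. Section 3 derives a corrected estimate for known noise distributions, and Section 4 removes that knowledge and gives the main result, Property 4. Section 5 discusses the assumptions through examples. The proofs are in the Appendix.

## 2 Problem description

The data are generated by

$$x(t)=h^{\rm o}(\xi(t)),\qquad y(t)=x(t)+\varepsilon(t),\qquad v(t)=u(t)+\eta(t),\tag{1}$$

where $\xi(t)=(x(t-1),\dots,x(t-n_{\rm a}),u(t),\dots,u(t-n_{\rm b}))$ and $n_{\rm a},n_{\rm b}\ge0$. Only $v$ and $y$ are measured. The NOE structure is the case $\eta=0$. The nonlinearity is

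$$h^{\rm o}(\xi)=\psi(\xi)^\top\theta_{\rm o},\qquad \theta_{\rm o}\in\mathbb R^{n_\theta},\tag{2}$$

where $\psi$ is a given vector of distinct monomials. We take this list to contain every monomial divisor of its members, enlarging it if necessary. Its complex span $\mathcal P$ is then closed under differentiation. Let $d\geq1$ bound the exponent of each variable in $\psi$, and set

$$K=d(d+1),\qquad q=2(K+d).$$

We use the window $w(t)=(U(t),Z(t))$, with

$$\begin{aligned}U(t)&=(u(t),\dots,u(t-n_{\rm b})),\\ Z(t)&=(x(t+n_{\rm b}),\dots,x(t-n_{\rm a}-n_{\rm b}),\ u(t-n_{\rm b}-1),\dots,u(t-2n_{\rm b})).\end{aligned}$$

Its coordinates $x(t-r)$ and $u(t-r)$ are denoted by $x_r$ and $u_r$, and $\partial_r=\partial/\partial u_r$. A tilde means that $(u,x)$ is replaced by $(v,y)$. The record contains $\tilde w(1),\dots,\tilde w(N)$, and $\langle\cdot\rangle$ is the average over $t=1,\dots,N$.

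The following conditions are considered.

**C1** The sequences $\varepsilon$, $\eta$ and $(u,x)$ are mutually independent. Each noise is i.i.d. with zero mean, and $\mathbb E|\varepsilon|^q\le1$, $\mathbb E|\eta|^q\le1$.

**C2** The signals $u$ and $x$, deterministic or random, are bounded by a constant. With probability 1 (w.p. 1), the empirical distribution of $w(1),\dots,w(N)$ converges weakly to a nonrandom law $\mu$.

**C3** The polynomial $h^{\rm o}$ depends on at least one input sample, and $\mu\{f(\xi)=0\}=0$ for every nonzero polynomial $f$.

Any known bound on the $q$-th moments reduces to C1 by rescaling the data. Neither $\mu$ nor the bound in C2 has to be known. The excitation condition in C3 holds, for example, if $\xi$ has a density under $\mu$. Conditions C2 and C3 ask more of the signals than [12] does. Section 5 shows that, with a noisy input, ordinary persistency of excitation is insufficient.

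Call a sequence $\rho_N\to0$, with $\rho_N\ge N^{-1/2}$, an *averaging rate* if $\langle g(w)\rangle-\mathbb E_\mu g=O_p(\rho_N)$ for every smooth $g$. For stationary signals, $N^{-1/2}$ is an averaging rate whenever each $g(w(t))$ has absolutely summable autocovariances. We write

$$\hat a\simeq a$$

if $\hat a\to a$ w.p. 1 and $\hat a-a=O_p(\rho_N)$ for every averaging rate. For polynomials this is meant coefficientwise. The relation is preserved by maps that are Lipschitz near the limit. Our goal is an estimate $\hat\theta\simeq\theta_{\rm o}$.

To *draw* a frequency means to choose its components independently and uniformly in $[-1,1]$. Frequencies are drawn independently of the data and stay fixed as $N$ grows. An estimate that is undefined, for instance because a matrix is singular, is set to zero.

## 3 A bias-corrected estimate

For $\nu\in\{\varepsilon,\eta\}$ and $|\tau|\le1$, let $\phi_\nu(\tau)=\mathbb Ee^{i\tau\nu}$. By C1, $|\phi_\nu(\tau)|\ge1-\tau^2/2\ge1/2$. Define

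$$m^\nu_\tau(\zeta)=\sum_{k=0}^q\frac{\mathbb E[\nu^ke^{i\tau\nu}]}{\phi_\nu(\tau)}\frac{\zeta^k}{k!}.$$

For a polynomial $f$ of degree at most $q$, Taylor's formula gives

$$\mathbb E\big[f(a+\nu)e^{i\tau(a+\nu)}\big]=\phi_\nu(\tau)e^{i\tau a}\big(m^\nu_\tau(\partial)f\big)(a).\tag{3}$$

Since $m^\nu_\tau(0)=1$, the operator $m^\nu_\tau(\partial)$ preserves degrees and is invertible on polynomials. Quotients, integrals and exponentials of such expressions are understood as formal power series.

For a vector $\Omega$ of frequencies in $[-1,1]$, one for each coordinate of $w$, let $T_\Omega$ be the product of the corresponding operators. Let $c(\Omega)\ne0$ be the product of the corresponding factors $\phi_\nu$.

**Property 1** Assume C1 and C2. If the polynomial $f$ has degree at most $q/2$ in each variable, then

$$\big\langle f(\tilde w)e^{i\Omega\cdot\tilde w}\big\rangle\simeq c(\Omega)\,\mathbb E_\mu\big[(T_\Omega f)(w)e^{i\Omega\cdot w}\big].$$

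*Proof:* See Appendix 7.1. ■

Suppose for now that polynomials $\hat m^\varepsilon_\tau$ are available that satisfy the following condition, as they are when the law of $\varepsilon$ is known.

**X1** For almost every $\tau\in[-1,1]$, $\hat m^\varepsilon_\tau\simeq m^\varepsilon_\tau$ up to degree $d$.

Let $\sigma$ and $\omega$ be frequency vectors for $U$ and $Z$, and let $\omega[x_r]$ be the component of $\omega$ attached to $x_r$. Put

$$\hat S_\omega=\prod_{r=0}^{n_{\rm a}}\hat m^\varepsilon_{\omega[x_r]}(\partial/\partial x_r),\qquad H_\sigma=\prod_{r=0}^{n_{\rm b}}m^\eta_{\sigma_r}(\partial_r).$$

For a polynomial $f(x_0,\xi)$ of degree at most $d$ in each output and $q/2$ in each input, define the corrected average

$$\Lambda_{\sigma,\omega}(f)=\big\langle(\hat S_\omega^{-1}f)(\tilde w)\,e^{i\sigma\cdot\tilde U+i\omega\cdot\tilde Z}\big\rangle.$$

By Property 1 and X1, for almost every $\omega$ and every $\sigma$,

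$$\Lambda_{\sigma,\omega}(f)\simeq c(\sigma,\omega)\,\mathbb E_\mu\big[(H_\sigma f)\,e^{i\sigma\cdot U+i\omega\cdot Z}\big].\tag{4}$$

**Algorithm 1** [Estimate at the input frequency $\sigma$]

**A1.1** Draw frequency vectors $\omega_1,\dots,\omega_{n_\theta}$ for $Z$.

**A1.2** Return the solution $\hat h_\sigma\in\mathcal P$ of the linear equations

$$\Lambda_{\sigma,\omega_l}(x_0-\hat h_\sigma)=0,\qquad l=1,\dots,n_\theta.\qquad■$$

**Property 2** Assume C1–C3 and X1. For almost every $(\sigma,\omega_1,\dots,\omega_{n_\theta})$,

$$\hat h_\sigma\simeq h_\sigma:=H_\sigma^{-1}h^{\rm o}.$$

*Proof:* See Appendix 7.2. ■

If both noise laws are known, $H_\sigma\hat h_\sigma$ is therefore a consistent estimate of $h^{\rm o}$. It remains to obtain X1 and the action of $H_\sigma$ from the data.

## 4 Estimation with unknown noise distributions

### 4.1 Output noise

The system parameters and the moments of the regressor noise enter the corrections through products. We absorb these products into free polynomials $f_0,f_1\in\mathcal P$, which makes the equations linear. The equations may have many solutions, but all of them give the same output-noise law.

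**Algorithm 2** [Output-noise estimate]

**A2.1** Draw a frequency vector $\alpha_1$ for $\xi$ and scalars $\tau_1,\dots,\tau_{2n_\theta}$. Set $\alpha_0=0$. For $k=0,1$, define

$$M_k(\tau)=\big\langle e^{i\alpha_k\cdot\tilde\xi+i\tau y}\big\rangle,\qquad R_k(f,\tau)=\big\langle(y-f(\tilde\xi))e^{i\alpha_k\cdot\tilde\xi+i\tau y}\big\rangle.$$

**A2.2** Compute the minimizer $(\hat f_0,\hat f_1)\in\mathcal P^2$ of

$$|R_0(f_0,0)|^2+\sum_{l=1}^{2n_\theta}\big|R_0(f_0,\tau_l)M_1(\tau_l)-R_1(f_1,\tau_l)M_0(\tau_l)\big|^2+\frac{\|f_0\|^2+\|f_1\|^2}{\sqrt N},\tag{5}$$

where $\|\cdot\|$ is the Euclidean norm of the coefficients.

**A2.3** For each required $\tau$, return the following series, truncated after degree $2d$:

$$\hat m^\varepsilon_\tau(\zeta)=\exp\int_0^\zeta\frac{\sum_{j=0}^{2d-1}\langle(y-\hat f_0(\tilde\xi))y^je^{i\tau y}\rangle z^j/j!}{\sum_{j=0}^{2d-1}\langle y^je^{i\tau y}\rangle z^j/j!}\,dz.\tag{6}$$

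■

**Property 3** Assume C1 and C2. For almost every draw in A2.1, $\hat m^\varepsilon_\tau\simeq m^\varepsilon_\tau$ up to degree $2d$, for $\tau=0$ and for all but finitely many $\tau\in[-1,1]$. In particular, X1 holds.

*Proof:* See Appendix 7.3. ■

### 4.2 Input noise and system parameters

The information $\mathbb E\eta=0$ concerns frequency zero, where Algorithm 1 can be singular (see Section 5.1). We therefore estimate, one lag at a time, the operator that moves $h_\sigma$ to frequency zero. Below, $[s^k]$ extracts the coefficient of $s^k$, and $J=d(K+1)$.

**Algorithm 3** [Combined parameter and noise estimate]

**A3.1** Use Algorithm 2 to supply every $\hat m^\varepsilon_\tau$ needed. Draw $\sigma$ and compute $\hat h_\sigma$ by Algorithm 1.

**A3.2** For each $r=0,\dots,n_{\rm b}$, perform A3.3–A3.5.

**A3.3** For $l=1,\dots,J$, draw $(\sigma^l,\omega^l)$ and overwrite the $r$-th component of $\sigma^l$ with $\sigma_r$. Compute $\hat h_{\sigma^l}$ by Algorithm 1. Let $\bar\sigma^l$ be $\sigma^l$ with its $r$-th component set to zero.

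**A3.4** Write

$$\Gamma(s,\zeta)=1+\sum_{j=1}^d\sum_{p=0}^K\gamma_{jp}\zeta^js^p.$$

Subject to $|\mathrm{Re}\,\gamma_{jp}|,|\mathrm{Im}\,\gamma_{jp}|\le10\cdot4^{j+p}$, compute a minimizer $\hat\Gamma_r$ (say, the one of least norm) of

$$\sum_{l=1}^J\sum_{k=0}^K\Big|\Lambda_{\bar\sigma^l,\omega^l}\Big([s^k]\,e^{su_r}\Gamma(s,\partial_r)(x_0-\hat h_{\sigma^l})\Big)\Big|^2.\tag{7}$$

**A3.5** Compute, up to degree $d$,

$$\hat m_r(\zeta)=\hat\Gamma_r(0,\zeta)\exp\Big(-\int_0^\zeta\frac{\partial_s\hat\Gamma_r(0,z)}{\hat\Gamma_r(0,z)}\,dz\Big).\tag{8}$$

**A3.6** Return $\hat\theta$, the real part of the coefficient vector of $\big(\prod_r\hat m_r(\partial_r)\big)\hat h_\sigma$. ■

**Property 4 (main result)** Let the system (1)–(2) satisfy C1–C3. For almost every draw of the frequencies,

$$\lim_{N\to\infty}\hat\theta=\theta_{\rm o}\quad\text{w.p. 1}.$$

Moreover, $\hat\theta-\theta_{\rm o}=O_p(\rho_N)$ for every averaging rate $\rho_N$. In particular, the error is $O_p(N^{-1/2})$ if $N^{-1/2}$ is an averaging rate.

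*Proof:* See Appendix 7.4. ■

The rate $N^{-1/2}$ cannot be improved in general, since the model contains linear regression with Gaussian noise.

The method solves one ridge regression, $1+(n_{\rm b}+1)J$ linear systems of size $n_\theta$, and $n_{\rm b}+1$ box-constrained LS problems with $J$ complex unknowns. The data enter only through averages of monomials times exponentials at the drawn frequencies. The number of these averages is polynomial in $n_\theta,n_{\rm a},n_{\rm b},d$, and all of them can be accumulated in one pass.

**Remark 1** If the input is known to be exact, C3 can be replaced by nonsingularity of $\mathbb E_\mu[\psi\psi^\top]$. Indeed, Properties 1 and 3 then give

$$\big\langle(\hat S_0^{-1}(\psi\psi^\top))(\tilde\xi)\big\rangle^{-1}\big\langle y\,(\hat S_0^{-1}\psi)(\tilde\xi)\big\rangle\simeq\theta_{\rm o}.$$

Thus one ridge regression takes the place of the nonlinear moment equations in Remark 1 of [12]. ■

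## 5 Examples

### 5.1 A noninvertible system with white input

Let $u$ be i.i.d. uniform on $[-1,1]$, and consider the stationary solution in $[0,1]$ of

$$x(t)=\tfrac14x^2(t-1)+\tfrac34u^2(t).$$

The recursion contracts by a factor $1/2$. Hence the solution is ergodic, and smooth functions of the window have geometrically decaying autocovariances. The variables $x(t-1)$ and $u(t)$ are independent and have densities. Property 4 therefore gives the rate $N^{-1/2}$ for any noises satisfying C1.

The sign of $u(t)$ is independent of all measurements other than $v(t)$. No instrument built from those measurements is correlated with the regressor $u(t)$. Likewise $\mathbb E_\mu[u_0\mid Z]=0$, so the limiting equations of Algorithm 1 are singular at $\sigma=0$.

### 5.2 Role of the assumptions

In both examples below, C1 holds after rescaling.

*Persistency of excitation cannot replace C3.* Let $b(t)$ be uniform on $\{-6,0,6\}$ and let $\beta(t),\beta'(t)$ be uniform signs, all independent. Consider the static systems

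$$\begin{aligned}u&=b+\beta,&\eta&=2\beta',&h^{\rm o}(u)&=(u^2-25)(u^2-49)/1152,\\ u&=b+2\beta',&\eta&=\beta,&h^{\rm o}(u)&=(u^2-16)(u^2-64)/720.\end{aligned}$$

Both generate $v=b+\beta+2\beta'$ and $y=\mathbf 1\{b=0\}+\varepsilon$. Each input takes six values, so $\mathbb E_\mu[\psi\psi^\top]$ is nonsingular for $\psi=(1,u,\dots,u^4)^\top$. No estimator is consistent for both systems.

*Boundedness cannot simply be omitted.* This is the classical Gaussian obstruction [13]. For $a\in(1/2,2)$, let $x=u/a$, and let $u,\eta,\varepsilon$ be independent, zero-mean, white and Gaussian, with variances $a$, $2-a$ and $2-1/a$. The law of $(v,y)$ does not depend on $a$.

## 6 Conclusion

Under C1–C3, a polynomial system can be estimated consistently from one record in which both signals are noisy and neither noise distribution is known. Only convex LS problems are needed, and the rate is $N^{-1/2}$ when the noise-free averages converge at that rate.

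The result is asymptotic for each fixed system. We have not established finite-sample bounds or statistical efficiency, and the method has not been tested numerically. Colored noise and multiple inputs also remain open.

## 7 Appendix

### 7.1 Proof of Property 1

Condition on $(u,x)$. By (3), the conditional mean of the $t$-th summand is $c(\Omega)(T_\Omega f)(w(t))e^{i\Omega\cdot w(t)}$. By C1 and C2, the conditional variances are uniformly bounded.

Split the times into residue classes modulo $n_{\rm a}+3n_{\rm b}+1$. Within each class the windows are disjoint, so the summands are conditionally independent. Apply Chebyshev's inequality, and Kolmogorov's strong law with normalization $N^{3/4}$. The difference between the average and its conditional mean is then

$$O_p(N^{-1/2}),\qquad\text{and}\qquad o(N^{-1/4})\ \text{ w.p. 1}.\tag{9}$$

The conditional mean is the average of a smooth function of the bounded sequence $w(t)$. Condition C2 and the definition of an averaging rate complete the proof. ■

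### 7.2 Proof of Property 2

We use the fact that a nonzero analytic function on $\mathbb R^k$ vanishes only on a null set.

**Lemma 1** *Let $V$ be a vector space of complex-valued analytic functions on $\mathbb R^k$, with $\dim V\le n$. For almost every choice of $n$ points, only the zero element of $V$ vanishes at all of them.*

*Proof:* As long as the subspace vanishing at the points already chosen is nonzero, almost every further point lowers its dimension. ■

*Step 1: given $Z$, the vector $U$ takes finitely many values.* Let $r_0$ be the smallest input lag on which $h^{\rm o}$ depends. Let $a$ be the leading coefficient of $h^{\rm o}$ as a polynomial in $u_{r_0}$. By C3, $a\ne0$ $\mu$-almost surely.

For $0\le r\le n_{\rm b}$, the system equation with output $x_{r-r_0}$ holds $\mu$-almost surely. It is a polynomial equation of positive degree in $u_r$, whose coefficients depend only on $Z$ and $u_{r+1},\dots,u_{n_{\rm b}}$. Its leading coefficient is a time shift of $a$. A time shift does not change a limiting empirical distribution, so this coefficient is also nonzero almost surely.

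Taking $r=n_{\rm b},\dots,0$ in turn shows that the conditional law of $U$ given $Z=z$ has finite support for almost every $z$.

*Step 2: selection of one atom.* Let $U'$ be a conditionally independent copy of $U$ given $Z$. By Fubini's theorem, there is a real vector $\lambda$ with

$$\mathbb P\{U\ne U',\ \lambda\cdot U=\lambda\cdot U'\}=0.$$

Thus, for almost every $z$, a unique conditional atom maximizes $\lambda\cdot U$. Let $\Psi_*(z)$ be the value of $\psi(\xi)$ at this atom, and put

$$\Psi_s(z)=\mathbb E_\mu[\psi(\xi)e^{s\lambda\cdot U}\mid Z=z].$$

Then

$$\frac{\Psi_s(z)}{\mathbb E_\mu[e^{s\lambda\cdot U}\mid Z=z]}\longrightarrow\Psi_*(z)\qquad(s\to+\infty).\tag{10}$$

The maximizing atom has positive conditional mass. Hence C3 implies $b^\top\Psi_*(Z)\ne0$ almost surely, for each fixed $b\neq0$. By induction, for independent copies $Z_1,\dots,Z_{n_\theta}$ of $Z$, the vectors $\Psi_*(Z_l)$ are almost surely linearly independent.

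By (10), for some integer $s$ the vectors $\Psi_s(Z_l)$ are linearly independent with positive probability. For this $s$, no nontrivial linear combination of the components of $\Psi_s(Z)$ vanishes almost surely.

*Step 3: nonsingularity.* By uniqueness of Fourier transforms, the components of $\mathbb E_\mu[\Psi_s(Z)e^{i\omega\cdot Z}]$ are linearly independent functions of $\omega$. By Lemma 1, the entire function

$$(\sigma,\omega_1,\dots,\omega_{n_\theta})\longmapsto\det\Big[\mathbb E_\mu\big[\psi_j(\xi)e^{i\sigma\cdot U+i\omega_l\cdot Z}\big]\Big]_{l,j}$$

is nonzero at some point with $\sigma=-is\lambda$. It is therefore nonzero at almost every real argument.

Since $H_\sigma$ is invertible on $\mathcal P$, (4) shows that the equations in A1.2 have a nonsingular limiting matrix. The limiting equations are solved by $h_\sigma$, because $H_\sigma(x_0-h_\sigma)=x_0-h^{\rm o}=0$ $\mu$-almost surely. Matrix inversion is Lipschitz near a nonsingular matrix, so $\hat h_\sigma\simeq h_\sigma$. ■

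### 7.3 Proof of Property 3

Two classical results are needed.

- *Titchmarsh's theorem* [17]. Suppose that the support of a nonzero integrable function has a convex hull of finite length $\ell$. Then its Laplace transform has $\ell R/\pi+o(R)$ zeros in $|z|\le R$, counted with multiplicity.
- *A Phragmén–Lindelöf theorem* [2, Ch. 6]. An entire function of exponential type zero that is bounded on the real axis is constant.

**Lemma 2** *Let $X$ be a bounded real random variable and $a$ a bounded complex random variable. If $Q(z)=\mathbb E[ae^{zX}]/\mathbb E[e^{zX}]$ extends to an entire function, then $Q$ is constant.*

*Proof:* We may assume $|a|\le1$. Let $G(z)=\mathbb Ee^{zX}$, let $[b_-,b_+]$ be the convex hull of the support of $X$, and set $\ell=b_+-b_-$.

Apply Titchmarsh's theorem to the density of $X$ plus an independent uniform variable on $[0,1]$. Its transform is $G(z)(e^z-1)/z$, so $G$ has $\ell R/\pi+o(R)$ zeros in $|z|\le R$. By Jensen's formula, the mean of $\log|G|$ over $|z|=R$ is $\ell R/\pi+o(R)$.

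For real $t$, $\log G(t)\le\max(b_-t,b_+t)$. Hence the mean of $\log G(\mathrm{Re}\,z)$ over the same circle is at most $\ell R/\pi$. Both $|G(z)|$ and $|Q(z)G(z)|$ are at most $G(\mathrm{Re}\,z)$, so

$$\log^+|Q(z)|\le\log G(\mathrm{Re}\,z)-\log|G(z)|.$$

The circular mean of $\log^+|Q|$ is therefore $o(R)$. By the Poisson inequality, the maximum of $\log^+|Q|$ on $|z|=R$ is at most three times its mean on $|z|=2R$. Thus $Q$ has exponential type zero. Since $|Q|\le1$ on the real axis, $Q$ is constant. ■

Write (5) as $\|\hat Af-\hat b\|^2+N^{-1/2}\|f\|^2$, with $f=(f_0,f_1)$. By Property 1, $\hat A\simeq A$ for a fixed matrix $A$. Let $T_k$ be the product of the operators in (3) for the coordinates of $\xi$, at the frequency $\alpha_k$.

*Step 1: the error approaches $\ker A$.* Put $f_k^{\rm o}=T_k^{-1}h^{\rm o}\in\mathcal P$. The noise $\varepsilon(t)$ is independent of $\tilde\xi(t)$. By (1) and (3), the conditional mean of $R_k(f^{\rm o}_k,\tau)$ given $(u,x)$ equals that of $M_k(\tau)$ multiplied by

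$$\mathbb E[\varepsilon e^{i\tau\varepsilon}]/\phi_\varepsilon(\tau).$$

This factor does not depend on $k$ and vanishes at $\tau=0$. Consequently, $r_N=\hat b-\hat Af^{\rm o}$ satisfies (9).

Comparing the costs at $\hat f$ and $f^{\rm o}$ gives $\|\hat f\|^2\le\|f^{\rm o}\|^2+\sqrt N\|r_N\|^2$. Hence $\hat f$ is bounded w.p. 1. The normal equations read

$$\hat A^*\hat A(\hat f-f^{\rm o})=\hat A^*r_N-N^{-1/2}\hat f.$$

It follows that $A^*A(\hat f-f^{\rm o})\simeq0$. Since $\ker A^*A=\ker A$,

$$L(\hat f-f^{\rm o})\simeq0\quad\text{for every linear functional $L$ vanishing on }\ker A.\tag{11}$$

*Step 2: the kernel.* For $(\delta_0,\delta_1)\in\mathcal P^2$, set $a_k=T_k\delta_k$ and

$$F_k(z)=\mathbb E_\mu[a_k(\xi)e^{i\alpha_k\cdot\xi+zx_0}],\qquad G_k(z)=\mathbb E_\mu[e^{i\alpha_k\cdot\xi+zx_0}].$$

These functions are entire. After nonzero factors are cancelled, $(\delta_0,\delta_1)\in\ker A$ means

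$$F_0(0)=0,\qquad(F_0G_1-F_1G_0)(i\tau_l)=0,\quad l=1,\dots,2n_\theta.$$

The functions $F_0G_1-F_1G_0$ form a space of dimension at most $2n_\theta$. By Lemma 1, for almost every draw, each kernel element satisfies $F_0G_1\equiv F_1G_0$.

The function $G_0$ has at most countably many zeros. For each zero $z_0$,

$$\alpha\longmapsto\mathbb E_\mu\big[e^{i\alpha\cdot\xi}e^{z_0h^{\rm o}(\xi)}\big]$$

is the Fourier transform of a nonzero compactly supported measure. It is thus nonzero almost everywhere. Hence, for almost every $\alpha_1$, $G_0$ and $G_1$ have no common zero.

For a kernel element, $F_0/G_0=F_1/G_1$ is therefore entire. By Lemma 2 it is constant, and the constant is $F_0(0)=0$. Uniqueness of Fourier transforms yields

$$\mathbb E_\mu[a_0(\xi)\mid x_0]=0.\tag{12}$$

*Step 3: the noise series.* For $j<2d$, Property 1 shows that the linear functional $\delta\mapsto\langle\delta_0(\tilde\xi)y^je^{i\tau y}\rangle$ converges, in the sense of $\simeq$, to $\mathbb E_\mu[a_0(\xi)g(x_0)]$ for a continuous function $g$. By (12), this limit vanishes on $\ker A$. By (11) and boundedness of $\hat f$, replacing $\hat f_0$ with $f_0^{\rm o}$ changes the numerator in (6) by a term $\simeq0$.

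Given the signals, $f_0^{\rm o}(\tilde\xi(t))$ has mean $x(t)$ and is independent of $y(t)$. Thus, modulo $z^{2d}$, the limiting numerator and denominator in (6) are

$$\phi_\varepsilon(\tau)G_0(i\tau+z)(m^\varepsilon_\tau)'(z)\qquad\text{and}\qquad\phi_\varepsilon(\tau)G_0(i\tau+z)m^\varepsilon_\tau(z).$$

We have $G_0(i\tau)\ne0$ at $\tau=0$ and at all but finitely many $\tau\in[-1,1]$. At these frequencies the quotient is $(\log m^\varepsilon_\tau)'$ modulo $z^{2d}$. Integration and exponentiation give the claim. ■

### 7.4 Proof of Property 4

By Property 3, X1 holds. Each of the finitely many vectors $\sigma,\sigma^l$ is uniformly distributed, so Property 2 applies to every call of Algorithm 1, for almost every draw.

Fix $r$. Abbreviate $u=u_r$, $\partial=\partial_r$ and $m_\tau=m^\eta_\tau$. Let $D\le d$ be the degree of $h^{\rm o}$ in $u$, and let $U_{-r}$ be $U$ without $u_r$.

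*Step 1: a feasible solution of the limiting equations.* For any polynomial $f$,

$$m_0(\partial)(e^{su}f)=e^{su}m_0(s+\partial)f.$$

The polynomials in (7) have degree at most $K+d=q/2$ in $u$. By (4) and Property 2, the $(l,k)$-th residual in (7) converges in the sense of $\simeq$, up to a nonzero constant factor, to

$$\mathbb E_\mu\Big[e^{i\bar\sigma^l\cdot U+i\omega^l\cdot Z}\,[s^k]\,e^{su}\,\frac{m_0(s+\partial)\Gamma(s,\partial)}{m_{\sigma_r}(\partial)}\,(x_0-h^{\rm o})\Big].\tag{13}$$

Consider

$$\Gamma^{\rm o}(s,\zeta)=\frac{m_{\sigma_r}(\zeta)\,m_0(s)}{m_0(s+\zeta)}.\tag{14}$$

It satisfies $\Gamma^{\rm o}(s,0)=1$ and turns the operator in (13) into the scalar $m_0(s)$. Since $x_0=h^{\rm o}$ $\mu$-almost surely, (13) then vanishes. Terms of $\Gamma^{\rm o}$ beyond $\zeta^d$ or $s^K$ do not affect (13) and can be dropped.

By C1 and $|\phi_\eta|\ge1/2$, the coefficients of (14) are bounded in modulus by those of

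$$\frac{2e^{s+\zeta}}{2-e^{s+\zeta}}.$$

This series has nonnegative coefficients and is less than $10$ at $s=\zeta=1/4$. Hence $|\gamma^{\rm o}_{jp}|\le10\cdot4^{j+p}$, and $\gamma^{\rm o}$ is feasible in A3.4.

Write (7) as $\|\hat A\gamma-\hat b\|^2$, where now $\hat A\simeq A$ and $\hat A\gamma^{\rm o}-\hat b\simeq0$. Optimality gives

$$\|\hat A(\hat\gamma-\gamma^{\rm o})\|\le2\|\hat A\gamma^{\rm o}-\hat b\|.$$

Since $\hat\gamma$ is bounded,

$$A(\hat\gamma-\gamma^{\rm o})\simeq0.\tag{15}$$

*Step 2: the kernel.* Suppose $D\ge1$, and let $\Delta(s,\zeta)=\sum_{j\geq 1,\,p\geq 0}\delta_{jp}\zeta^js^p$ represent an element of $\ker A$. We claim that

$$\delta_{j0}=\delta_{j1}=0,\qquad1\le j\le D.\tag{16}$$

Expand

$$\frac{m_0(s+\zeta)\Delta(s,\zeta)}{m_{\sigma_r}(\zeta)}=\sum_{j\ge1,\,p\ge0}c_{jp}\zeta^js^p.$$

The factor multiplying $\Delta$ is an invertible series, and (16) says that $\Delta$ lies in the ideal generated by $\zeta^{D+1}$ and $s^2$. It therefore suffices to prove (16) for the $c_{jp}$. Define

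$$g_k=\sum_{j=1}^D\sum_{p=0}^kc_{jp}\frac{u^{k-p}}{(k-p)!}\,\partial^jh^{\rm o},\qquad0\le k\le K.$$

By (13), $\mathbb E_\mu[g_ke^{i\bar\sigma^l\cdot U+i\omega^l\cdot Z}]=0$ for $l=1,\dots,J$.

For each $k$, the polynomial $g_k$ belongs to a space of dimension at most $J$ that does not depend on the frequencies. The $J$ frequency vectors for $(U_{-r},Z)$ were drawn independently. By Lemma 1 and uniqueness of Fourier transforms, for almost every draw every kernel element satisfies

$$\mathbb E_\mu[g_k\mid U_{-r},Z]=0,\qquad0\le k\le K.\tag{17}$$

*Step 3: a degree argument.* Suppose that $c_{jp}\ne0$ for some $j\le D$ and $p\le1$. Set

$$\kappa=\min\{j+p:\ 1\le j\le D,\ c_{jp}\ne0\}\le D+1.$$

Let $a$ be the leading coefficient of $h^{\rm o}$ in $u$. The degree of $g_k$ in $u$ is at most $k+D-\kappa$. The coefficient of that power is $a\chi(k)/k!$, where

$$\chi(k)=\sum_{\substack{j+p=\kappa\\1\le j\le D,\ p\ge 0}}c_{jp}\frac{D!}{(D-j)!}\,k(k-1)\cdots(k-p+1).$$

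The falling factorials have distinct degrees $p\le D$. Thus $\chi$ is a nonzero polynomial with at most $D$ roots.

Each residue class modulo $D$ has at least $D+1$ members in $\{0,\dots,K\}$. We can therefore choose $k_1,\dots,k_D$, one in each class, with $\chi(k_n)\ne0$. The degrees of $g_{k_1},\dots,g_{k_D}$ in $u$ are then pairwise incongruent modulo $D$.

Let $\xi'$ collect the regressors other than $u$, and let $\mathbb F=\mathbb C(\xi')$ be their field of rational functions. The polynomials $g_{k_n}$ are linearly independent over $\mathbb F(h^{\rm o})$. Indeed, in a relation with coefficients in $\mathbb F[h^{\rm o}]$, the nonzero terms would have different degrees in $u$.

On the other hand, $u$ satisfies an equation of degree $D$ over $\mathbb F(h^{\rm o})$. Hence $\mathbb F(u)$ has dimension at most $D$ over that field, and the $g_{k_n}$ form a basis. Express $1$ in this basis and clear denominators. This gives a polynomial identity

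$$B_0=\sum_{n=1}^DB_n\,g_{k_n},\qquad B_0,\dots,B_D\in\mathbb C[\xi',h^{\rm o}],\quad B_0\neq0.$$

Since $h^{\rm o}=x_0$ $\mu$-almost surely, each $B_n$, including $B_0$, is almost surely a function of $(U_{-r},Z)$. Taking conditional expectations and using (17) gives $B_0=0$ almost surely. This contradicts C3 and proves (16).

*Step 4: recovery of the parameters.* By (16), the coordinates $\gamma_{j0}$ and $\gamma_{j1}$ with $1\le j\le D$ vanish on $\ker A$. By (15), their estimates therefore converge in the sense of $\simeq$ to those of $\gamma^{\rm o}$.

Since $m_0'(0)=\mathbb E\eta=0$, (14) gives

$$\Gamma^{\rm o}(0,\zeta)=\frac{m_{\sigma_r}(\zeta)}{m_0(\zeta)},\qquad\frac{\partial_s\Gamma^{\rm o}(0,\zeta)}{\Gamma^{\rm o}(0,\zeta)}=-\frac{m_0'(\zeta)}{m_0(\zeta)}.$$

Thus (8), applied to $\Gamma^{\rm o}$, returns $m_{\sigma_r}$. The coefficients of (8) up to degree $D$ are polynomials in $\hat\gamma_{j0},\hat\gamma_{j1}$ with $j\le D$. Consequently, $\hat m_r\simeq m_{\sigma_r}$ up to degree $D$. This also holds when $D=0$, since both constant terms equal $1$. The remaining coefficients of $\hat m_r$ are bounded, by the constraints in A3.4.

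Finally, let $\hat H=\prod_r\hat m_r(\partial_r)$. Then

$$\hat H\hat h_\sigma-h^{\rm o}=\hat H(\hat h_\sigma-h_\sigma)+(\hat H-H_\sigma)h_\sigma.$$

The first term is $\simeq0$ by Property 2, because $\hat H$ is bounded on $\mathcal P$. In each input variable, the degree of $h_\sigma$ does not exceed that of $h^{\rm o}$. The second term therefore involves only those coefficients of the $\hat m_r$ whose convergence was just proved, so it is also $\simeq0$. Taking real parts gives $\hat\theta\simeq\theta_{\rm o}$. ■
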